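# A short proof of asymptotic normality for weighted Q-learning with nonignorable missing covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted Q-learning estimates an optimal dynamic treatment regime when nonignorable missing covariates make the pseudo-outcomes nonignorably missing. Its weights combine a kernel ratio with a tilting parameter estimated from nonresponse instrumental variables. Sun, Fu and Su derived the consistency and asymptotic normality of this estimator from the general theory of semiparametric estimating equations. We give an elementary, self-contained proof. The kernel ratio is only evaluated at the sample points, so one fourth-moment inequality controls both its denominators and its linearization error. No uniform convergence rate, kernel smoothness or logarithmic bandwidth factor is needed, and the influence function is explicit. The original list of regularity conditions leaves two requirements unstated: the denominators must stay away from zero, and the smoothing bias must be negligible. We state both and show by examples that neither can be omitted.

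## 1 Introduction

A dynamic treatment regime (DTR) chooses each treatment from the patient's history at the time of the decision (Murphy, 2003). Q-learning estimates the best regime by regressing backwards in time, with the maximized fit from one stage serving as the pseudo-outcome of the stage before. A covariate that is nonignorably missing at the second stage therefore produces a nonignorably missing response at the first. Sun, Fu and Su (2023), henceforth SFS, correct the resulting bias by inverse probability weighting. Their main theoretical result, Theorem 2 in their Web Appendix B, states that the stage 1 estimator is asymptotically normal and the estimated rule is consistent.

The weights come from the literature on nonignorable nonresponse. Kim and Yu (2011) introduced the semiparametric tilting model. Shao and Wang (2016) estimated its parameter by kernel profiling and the generalized method of moments (GMM). Uehara and Kim (2018) gave variance formulas for this estimator and proposed more efficient ones. In the DTR setting, Sun, Fu and Su (2025) reused the model in a direct-search method.

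The proof in SFS expands the estimating equations and follows Shao and Wang (2016) for the kernel step. Its conditions come from the general theory of kernel first steps (Newey, 1994; Newey and McFadden, 1994, Section 8). Written out in full, that route needs a sup-norm rate for kernel estimators, obtained by truncation, exponential inequalities and covering. It then needs a linearization in a function space, stochastic equicontinuity, mean-square continuity, and convergence of sample derivatives.

In this article we replace that route with three observations.

1. Only $n$ denominators occur. With bandwidth $c$ in dimension $p$, each has a fourth moment of order $(nc^p)^{-2}$ about its smoothed value. A union bound controls all of them when $nc^{2p}\to\infty$, and the same moment bound controls the linearization error.
2. Once the denominators are controlled, a dominated statement about one patient passes to the sample average by symmetry. Dependence on the parameters then reduces to the quotient rule.
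3. The two regressions and the two GMM steps are four instances of one minimum distance problem.

The individual devices are familiar. Expanding about the smoothed denominator and isolating a degenerate U-statistic is the approach of Delyon and Portier (2016), who credit the second step to Vial. The projection goes back to Hoeffding (1948) and, for kernels, to Powell, Stock and Stoker (1989). Cattaneo and Jansson (2018) and Choi and Yang (2019) separate the sources of bias in kernel-based estimators and examine what happens at smaller bandwidths. Our minimum distance argument is that of Pakes and Pollard (1989). Our contribution is to combine these into a short and complete proof.

We treat the same estimator as SFS and reach the same conclusions. However, their theorem is false if their Conditions 1–6 are read as a complete list. Section 3 gives counterexamples, which account for the denominator and bias requirements below.

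## 2 Method

### 2.1 Setting and notation

At stage $t=1,2$, a patient has covariates $X_t$, treatment $A_t\in\{-1,1\}$ and outcome $Y_t$. The histories are $H_1=X_1$ and $H_2=(H_1,A_1,Y_1,X_2)$, and the final outcome $Y$ is a function of $(Y_1,Y_2)$. Only covariates can be missing, and $R_t=1$ means that $X_t$ is complete. Define

$$Q_2(h,a)=E(Y\mid H_2=h,A_2=a),\quad \tilde Y=\max_a Q_2(H_2,a),\quad Q_1(h,a)=E(\tilde Y\mid H_1=h,A_1=a).$$

Let $R$ indicate that the variables entering the model for the pseudo-outcome $\tilde Y$ are observed. We number the assumptions as in SFS.

*Assumptions 1–3* (Consistency, sequential ignorability, positivity). These standard causal assumptions serve only to identify $d_t^{\rm opt}(h)=\arg\max_aQ_t(h,a)$ as the optimal regime.

*Assumption 4* (Future-independent missingness). We use only $R_1\perp(Y_1,X_2)\mid(H_1,A_1)$ and $(R_1,R_2)\perp Y_2\mid(H_2,A_2)$.

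*Assumption 5* (Missingness model). We can write $(H_1,A_1)=(U,Z)$ so that, for an unknown function $s$,

$$P(R=1\mid H_1,A_1,\tilde Y,R_1=1)=\pi:=[1+\exp\{s(U)+\gamma^*\tilde Y\}]^{-1}.\tag{1}$$

The models $Q_t(h,a;\theta_t)=q_{t,0}(h;\theta_t)+a\,q_{t,1}(h;\theta_t)$ are correct at $\theta_t^*$ and twice differentiable in $\theta_t$. As in SFS, the optimal stage 2 treatment is unique: $q_{2,1}(H_2;\theta_2^*)\ne0$ almost surely. Hence $\tilde Y(\theta_2)=q_{2,0}(H_2;\theta_2)+|q_{2,1}(H_2;\theta_2)|$ is almost surely differentiable at $\theta_2^*$.

Every estimating equation carries the factor $R_1$, so from now on we condition on $R_1=1$. Thus $n$ counts these independent, identically distributed patients, $E$ refers to their law, and $\hat E$ is their empirical mean. To normalize by the full cohort size instead, divide the limiting covariance by the proportion $P(R_1=1)$.

Let $f$ be the density of $U\in\mathbb R^p$ and let $K_c(u)=c^{-p}K(u/c)$, where $c=c_n$. For an integrable variable $X$, write

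$$g_X(u)=f(u)E(X\mid U=u),\qquad \hat X_i=\frac1n\sum_{j=1}^nK_c(U_i-U_j)X_j,\qquad \bar X_i=(K_c*g_X)(U_i).$$

Coordinates of $U$ with finitely many values may be matched exactly. Then $p$ counts the other coordinates, integrals include a sum over levels, and the proof is unchanged.

### 2.2 Summary of the estimation steps

Let $\eta=(\theta_2,\gamma,\theta_1)$ range over $\Theta=\Theta_2\times\Theta_\gamma\times\Theta_1$. Put

$$D=1-R,\qquad T(\eta)=R\exp\{\gamma\tilde Y(\theta_2)\},\qquad \hat e_i(\eta)=\hat D_i/\hat T_i(\eta).$$

The ratio $\hat e_i$ is the profile estimate of $\exp\{s(U_i)\}$, and patient $i$ receives weight $R_i+T_i\hat e_i$. Let $l=l(Z)$ be the chosen vector of instrument functions, and define

$$S_2=R_2(Y-Q_2)\nabla_{\theta_2}Q_2,\qquad S_1=\{\tilde Y(\theta_2)-Q_1\}\nabla_{\theta_1}Q_1,$$

with $Q_t=Q_t(H_t,A_t;\theta_t)$. All the estimating functions can be stacked as

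$$\hat\psi_i(\eta)=G_i(\eta)+V_i(\eta)\hat e_i(\eta),\qquad G=\begin{pmatrix}S_2\\-Dl\\RS_1\end{pmatrix},\qquad V=\begin{pmatrix}0\\Tl\\TS_1\end{pmatrix}.$$

We label the blocks $(2),(\gamma),(1)$ and write $M_n=\hat E\hat\psi$ and $\Omega_n=\hat E\{\hat\psi^{(\gamma)}\hat\psi^{(\gamma)\top}\}$. The estimator is computed as follows.

1. Minimize $|M_n^{(2)}(\theta_2)|$ to obtain $\hat\theta_2$.
2. Minimize $|M_n^{(\gamma)}(\hat\theta_2,\gamma)|$ to obtain $\check\gamma$. Then minimize the GMM criterion with weight matrix $\Omega_n(\hat\theta_2,\check\gamma)^{-1}$ to obtain $\hat\gamma$.
3. Minimize $|M_n^{(1)}(\hat\theta_2,\hat\gamma,\theta_1)|$ to obtain $\hat\theta_1$, and set $\hat d_t(h)=\arg\max_aQ_t(h,a;\hat\theta_t)$.

In steps 1 and 3, a root of the estimating equation is in particular a minimizer.

### 2.3 Asymptotic properties

The population counterparts are

$$e(u;\eta)=g_D(u)/g_{T(\eta)}(u),\qquad \psi=G+Ve(U;\cdot),\qquad M=E\psi,\qquad \Omega=E\{\psi^{(\gamma)}\psi^{(\gamma)\top}\}.$$

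In the rest of this section an omitted parameter means $\eta^*$, and a dot denotes the derivative at $\eta^*$. Set

$$\mu=\frac{g_V}{g_T},\qquad e_c=\frac{K_c*g_D}{K_c*g_T},\qquad b_n=E[V\{e_c(U)-e(U)\}],$$

$$\xi=\psi+\mu(U)\{D-e(U)T\},\qquad J=E\{\dot G+e(U)\dot V-e(U)\mu(U)\dot T\}.$$

The functions $e$, $e_c$ and $\mu$ are set to zero outside $\{f>0\}$. The vector $b_n$ is the smoothing bias. The matrix $J$ is the Jacobian of $M$ and is block lower triangular.

*Condition A.* The kernel is bounded, symmetric and integrable, with $\int K=1$. Also $c\to0$ and $nc^{2p}\to\infty$.

*Condition B.* The set $\Theta$ is compact, with $\eta^*$ in its interior. On $\Theta$, the function $T$ is bounded by $L$ and is $L$-Lipschitz, while $G$ and $V$ are bounded by $F$ and are $F$-Lipschitz. Here $L\ge1$ and $F$ are random variables with $EL^4<\infty$, $\sup g_{L^4}<\infty$ and $EF<\infty$. The variables $G(\eta^*)$, $V(\eta^*)$ and $Ll$ have finite second moments.

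*Condition C.* For some $\kappa>0$ and all small $c$, we have $K_c*g_{T(\eta)}\ge\kappa$ on $\{f>0\}$ for every $\eta\in\Theta$.

*Condition D.* With the parameters of earlier steps at their true values, each block of $M$ has a unique zero in its own parameter. The diagonal blocks $J_{22},J_{\gamma\gamma},J_{11}$ have full column rank, and $\Omega$ is nonsingular.

**Theorem 1.** *Under Assumptions 1–5 and Conditions A–D, $\hat\eta\xrightarrow{p}\eta^*$. For $t=1,2$, we have $P\{\hat d_t(h)=d_t^{\rm opt}(h)\}\to1$ at every $h$ where the optimal treatment is unique. With $\Pi=\operatorname{diag}(I,\ J_{\gamma\gamma}^\top\Omega^{-1},\ I)$ and $\Lambda=-(\Pi J)^{-1}\Pi$,*

$$\hat\eta-\eta^*=\Lambda(\hat E\xi+b_n)+o_p(n^{-1/2}+|b_n|).\tag{2}$$

*In particular, if $\sqrt n\,b_n\to0$, then*

$$\sqrt n(\hat\theta_1-\theta_1^*)\xrightarrow{d}N(0,\Sigma_{\theta_1}),$$

*where $\Sigma_{\theta_1}$ is the last diagonal block of $\Lambda E(\xi\xi^\top)\Lambda^\top$.*

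The same proof covers the sensitivity analysis estimator, which is the subject of Theorem 3 in SFS.

**Theorem 2.** *Take $U=(H_1,A_1)$ and fix $\gamma$ at its true value. Delete step 2, the block $(\gamma)$, and the conditions concerning that block. Then Theorem 1 holds with $\Pi=I$.*

*Remark 1 (Comparison with SFS).* Condition A is weaker than their Conditions 1 and 4, which require $\delta$ derivatives of $K$ and $n^{1/2}c^{p+2\delta}/\log n\to\infty$.

Condition B is their Lipschitz hypothesis with the integrability made explicit. Suppose $Q_2$ has a nonrandom Lipschitz constant, as in their Web Appendix C, and $\Theta_\gamma\subset(\gamma_-,\gamma_+)$. Then $L$ can be a constant multiple of $1+\exp(\gamma_-\tilde Y)+\exp(\gamma_+\tilde Y)$. The requirement on $L$ becomes their Condition 3 at $\gamma_\pm$, together with boundedness of $f$.

Condition C is the lower bound needed to apply their Condition 5(i), a sup-norm linearization of a ratio, to the kernel sums. Condition D collects their uniqueness hypothesis and the invertibility their proof uses. Expansion (2) needs no smoothness in $u$.

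*Remark 2 (The bias).* Since $g_D=e\,g_T$,

$$e_c(u)-e(u)=\frac{\int K(t)\,g_T(u-ct)\{e(u-ct)-e(u)\}\,dt}{(K_c*g_T)(u)}.$$

Suppose $K$ has compact support and order $m\ge2$, the set $\{f>0\}$ is a bounded box, and $g_V$ is bounded. Suppose also that $g_T$ and $s$ have bounded derivatives up to order $m$ on the box. Taylor's theorem makes the numerator $O(c^m)$ outside a boundary strip of volume $O(c)$. Inside the strip it is $O(c^{m-1})$, provided the derivatives of $s$ of orders $1,\dots,m-2$ vanish on the boundary. This proviso is empty when $m=2$. Thus $b_n=O(c^m)$, and the condition $nc^{2m}\to0$ of SFS gives $\sqrt n\,b_n\to0$.

*Remark 3 (Compactness).* One may instead assume that the sample problems have unique solutions: one root for each regression and one local minimizer for each GMM criterion. In that case, apply the theorem on a small neighborhood $\Theta$ of $\eta^*$, where the rank condition implies the uniqueness in Condition D. With probability tending to one, the restricted GMM minimizers are interior. By Lemma 3(a) below, the map $\theta_t\mapsto\theta_t-J_{tt}^{-1}M_n^{(t)}$ also sends a small ball about $\theta_t^*$ into itself, so Brouwer's theorem gives a root there. The restricted and unrestricted estimators then coincide.

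## 3 Why are the denominator and bias requirements needed?

The following examples are not used in the proofs.

### 3.1 An example with non-negligible bias

Let $\chi$ be a smooth even function with $0\le\chi\le1$, equal to one near zero and supported in $[-1/2,1/2]$. Put $w(u)=\chi(u)u|u|$ and $s=\log(1+w)$, so that $s$ is bounded and continuously differentiable. Take $H_1=U\in[-1,1]$, $Z=A_1$, $R_1=1$, $Y_1=0$, and

$$X_2=A_1+\epsilon\,\mathbb I(|U|>3/4),\qquad Y=Y_2=X_2+A_2+\epsilon',$$

where $\epsilon,\epsilon',A_2$ are independent random signs. The models $Q_2=\theta_{20}x_2+\theta_{21}a_2$ and $Q_1=\theta_{10}+\theta_{11}a_1$ are correct with all coefficients equal to one, and $\tilde Y=X_2+1$.

Generate $R=R_2$ from (1) with $\gamma^*=1$. Give $(U,A_1)$ a density proportional to $(2+a\operatorname{sign}u)/E(T\mid U=u,A_1=a)$. On $[-1,1]$ we then have $g_T=k_0$ and $g_{TA_1}=k_0\operatorname{sign}(u)/2$ for a constant $k_0>0$. Finally, use

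$$l=(1,A_1)^\top,\qquad c=n^{-1/7},\qquad K(t)=\tfrac{105}{64}(1-t^2)^2(1-3t^2)\,\mathbb I(|t|\le1).$$

Conditions 1–4 of SFS hold with $p=\delta=1$ and $m=4$. Their Conditions 5–6 hold because all variables are bounded, $E(T\mid U)$ is bounded below, and the conditional moments are piecewise continuous. The two vectors they require to have full rank have entries $E\{D\tilde Y\mathbb I(A_1=a)\}$ and $\gamma^*E\{D\mathbb I(A_1=a)\}$, which are positive at $a=1$.

Conditions A and B are immediate. Condition C holds on a small $\Theta$ because $\int_0^xK\ge0$ for $x\ge0$. The $\gamma$ column of $J$ is

$$J_{\gamma\gamma}=E\{D\operatorname{cov}(l,\tilde Y\mid U,R=0)\},\qquad J_{1\gamma}=E\{D\operatorname{cov}(S_1,\tilde Y\mid U,R=0)\}.$$

Under any law charging all four sign patterns, both $A_1$ and $\epsilon$ have positive covariance with $A_1+\epsilon$. Hence $J_{\gamma\gamma}=(0,j)^\top$ with $j>0$, and the first entry of $J_{1\gamma}$ is positive. The same fact makes the second coordinate of $M^{(\gamma)}(\theta_2^*,\gamma)$ strictly increasing. The other two blocks are linear with nonsingular matrices, and $\Omega=E\{(R/\pi-1)^2ll^\top\}$ is positive definite. So Condition D holds.

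For small $c$ we have $e_c-e=K_c*w-w$. This function integrates to zero and vanishes wherever $S_1\ne0$. For small $|a|$,

$$\int\operatorname{sign}(u)\{w(u-a)-w(u)\}\,du=-\tfrac23|a|^3,\qquad\text{and}\qquad\int|t|^3K(t)\,dt=-\tfrac7{256}.$$

The only nonzero block of $b_n$ is therefore $b_n^{(\gamma)}=(0,\,7k_0c^3/768)^\top$. By (2),

$$c^{-3}(\hat\theta_1-\theta_1^*)\xrightarrow{p}\frac{7k_0}{768\,j}\,J_{11}^{-1}J_{1\gamma}\ne0.$$

Since $\sqrt n\,c^3=n^{1/14}$, we obtain $\sqrt n|\hat\theta_1-\theta_1^*|\to\infty$ in probability.

### 3.2 An example with a vanishing denominator

Modify the example so that $s=0$, $X_2=A_1+\epsilon$, and $A_1$ is a random sign independent of a standard exponential $U$. Use a smooth, symmetric fourth-order kernel supported in $[-1,1]$ with $K(0)=0$. Conditions 1–6 of SFS allow all these choices.

Among patients with $R=1$, the gap between the two largest values of $U$ is standard exponential. It exceeds $c$ with probability tending to one. At the largest value, $\hat T_i(\eta)=0$ for every $\eta$, so the estimator is undefined.

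## 4 Discussion

The proof rests on a match between two hypotheses. A fourth moment makes the probability of any bad denominator $O\{(nc^{2p})^{-1}\}$ and the linearization error $O_p\{(nc^p)^{-1}\}$. Both are negligible when $nc^{2p}\to\infty$. Smoothness in $u$ enters only through the deterministic vector $b_n$.

The calculation also shows how estimating $s$ affects the variance. By (1),

$$\xi^{(\gamma)}=\Big(\frac R\pi-1\Big)\{l-E(l\mid U,R=0)\},\qquad \xi^{(1)}=\frac R\pi S_1-\Big(\frac R\pi-1\Big)E(S_1\mid U,R=0).$$

The first expression agrees with the variance formula of Uehara and Kim (2018, Theorem 2). In SFS these corrections are implicit, since the kernel estimate remains inside the covariance formula.

We have not treated densities of $U$ that decay to zero, ties between stage 2 treatments that occur with positive probability, or validity of the bootstrap.

## Appendix A: Proof of Theorem 1

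Throughout, $C$ is a constant independent of $n$, $i$ and $\eta$, and $\|\cdot\|_k$ is the $k$th moment norm. We use one standard fact about convolution (Folland, 1999, Theorems 8.7 and 8.14). For $k=1,2$ and $g\in\mathcal L^k(du)$, the norm of $K_c*g$ is at most $\int|K|$ times that of $g$, and $K_c*g\to g$ in $\mathcal L^k(du)$.

Condition B makes $f$ and $g_{L^k}$ bounded for $k\le4$. It also makes $\eta\mapsto g_{T(\eta)}(u)$ Lipschitz with constant $g_L(u)\le C$. Letting $c\to0$ in Condition C gives $\inf_\eta g_{T(\eta)}\ge\kappa$ almost everywhere on $\{f>0\}$. Thus $e(U;\cdot)$ is bounded and $C$-Lipschitz, and $e_c$ is bounded. Enlarging $F$, we may assume $F\ge L^2|l|^2$.

The following four lemmas are proved in Appendix C.

**Lemma 1.** *(a) If $|X|\le L$, then*

$$\|\hat X_i-\bar X_i\|_4\le C(nc^p)^{-1/2},\qquad \max_{i\le n}|\hat X_i-\bar X_i|\xrightarrow{p}0,\qquad \hat X_i\xrightarrow{p}g_X(U_i)\ \text{ for fixed } i.$$

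*(b) There are events $\mathcal E_n$, symmetric in the patients, with $P(\mathcal E_n)\to1$. On $\mathcal E_n$, for all $i$, we have $\inf_\eta\hat T_i(\eta)\ge\kappa/2$, and $\hat T_i$ and $\hat e_i$ are bounded by $C$ and $C$-Lipschitz.*

**Lemma 2.** *We have $M_n(\eta^*)=\hat E\xi+b_n+o_p(n^{-1/2})$, with $b_n\to0$ and $E|\xi|^2<\infty$.*

**Lemma 3.** *(a) $M_n\to M$ and $\Omega_n\to\Omega$ in probability, uniformly on $\Theta$, and the limits are continuous.*

*(b) If $\tilde\eta\xrightarrow{p}\eta^*$, then $M_n(\tilde\eta)=M_n(\eta^*)+J(\tilde\eta-\eta^*)+o_p(|\tilde\eta-\eta^*|)$.*

**Lemma 4.** *Let $\hat x$ minimize $\Phi_n(x)^\top W_n\Phi_n(x)$ on a compact set, where $W_n\xrightarrow{p}W$ are symmetric and $W$ is positive definite. Suppose $\Phi_n\to\Phi$ uniformly in probability, where $\Phi$ is continuous and its only zero is an interior point $x^*$. Suppose also that, whenever $\tilde x\xrightarrow{p}x^*$,*

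$$\Phi_n(\tilde x)=z_n+B(\tilde x-x^*)+o_p(|\tilde x-x^*|+r_n),$$

*where $B$ has full column rank, $z_n=O_p(r_n)$ and $r_n\to0$. Then*

$$\hat x-x^*=O_p(r_n),\qquad B^\top W\{z_n+B(\hat x-x^*)\}=o_p(r_n).$$

We first check that the equations are centered. Assumption 5 gives $E(R/\pi\mid H_1,A_1,\tilde Y)=1$, where $R/\pi=R+T\exp\{s(U)\}$. Hence $e(U;\eta^*)=\exp\{s(U)\}$, and the blocks of $M(\eta^*)$ are $ES_2$, $0$ and $ES_1$. Assumption 4 and correct specification give $ES_2=ES_1=0$. Since $E\{D-e(U)T\mid U\}=0$, we also have $E\xi=0$.

Put $z=\hat E\xi+b_n$ and $r_n=n^{-1/2}+|b_n|$, so that $z=O_p(r_n)$. By Lemmas 2 and 3(b), whenever $\tilde\eta\xrightarrow{p}\eta^*$,

$$M_n(\tilde\eta)=z+J(\tilde\eta-\eta^*)+o_p(|\tilde\eta-\eta^*|+r_n).\tag{3}$$

Apply Lemma 4 in turn to $\hat\theta_2$, $\check\gamma$, $\hat\gamma$ and $\hat\theta_1$. Each time, $\Phi_n$ is the relevant block of $M_n$ with the earlier estimates inserted. Those estimates are already within $O_p(r_n)$ of their true values, so Lemma 3(a), Condition D and (3) supply the hypotheses. For $\hat\gamma$, the weight matrix converges to $\Omega(\eta^*)^{-1}$ by Lemma 3(a) and the consistency of $(\hat\theta_2,\check\gamma)$.

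The conclusions for $\hat\theta_2$, $\hat\gamma$ and $\hat\theta_1$ are the three blocks of

$$\Pi\{z+J(\hat\eta-\eta^*)\}=o_p(r_n).$$

The matrix $\Pi J$ is block triangular with invertible diagonal blocks, which proves (2) and consistency. When $\sqrt n\,b_n\to0$, the central limit theorem for $\hat E\xi$ gives the normal limit. Finally, $q_{t,1}(h;\hat\theta_t)\xrightarrow{p}q_{t,1}(h;\theta_t^*)$. If the limit is nonzero, the two signs agree with probability tending to one. ∎

## Appendix B: Proof of Theorem 2

Lemmas 1–3 do not require the instruments or a free parameter $\gamma$. Repeat Appendix A, applying Lemma 4 only to $\hat\theta_2$ and $\hat\theta_1$. ∎

## Appendix C: Proofs of the lemmas

### C.1 Proof of Lemma 1

(a) Fix $i$ and put $\zeta_j=K_c(U_i-U_j)X_j-\bar X_i$, taking vectors coordinatewise. Given $U_i$, the $\zeta_j$ with $j\ne i$ are independent and centered, with $E(|\zeta_j|^k\mid U_i)\le Cc^{-p(k-1)}$ for $k=2,4$. Also $E\zeta_i^4\le Cc^{-4p}$. Expanding the fourth power of the sum over $j\ne i$ gives

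$$E(\hat X_i-\bar X_i)^4\le Cn^{-4}(n^2c^{-2p}+nc^{-3p}+c^{-4p})\le C(nc^p)^{-2}.$$

Markov's inequality and a union bound yield

$$P\Big(\max_i|\hat X_i-\bar X_i|>\varepsilon\Big)\le\frac{C}{\varepsilon^4nc^{2p}}\to0.$$

These two bounds also hold with $|K|$ in place of $K$. The last assertion follows because $K_c*g_X\to g_X$ in $\mathcal L^1(du)$ and $f$ is bounded.

(b) By (a) with $|K|$, there is a constant $C_0$ such that, with probability tending to one,

$$\max_i\frac1n\sum_j|K_c(U_i-U_j)|L_j\le C_0.$$

On this event, $\hat D_i$ and $\hat T_i$ are bounded by $C_0$, and $\hat T_i$ is $C_0$-Lipschitz. Choose a fixed finite $\kappa/(4C_0)$-net in $\Theta$. By (a) and Condition C, with probability tending to one, all $\hat T_i$ are at least $3\kappa/4$ on the net. They are then at least $\kappa/2$ throughout $\Theta$. Let $\mathcal E_n$ be the intersection of the two events. The bounds for $\hat e_i=\hat D_i/\hat T_i$ follow. ∎

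### C.2 Proof of Lemma 2

Everything is evaluated at $\eta^*$. Put

$$N_i=\hat D_i-e_c(U_i)\hat T_i=(\hat D_i-\bar D_i)-e_c(U_i)(\hat T_i-\bar T_i).$$

On $\mathcal E_n$ we have the exact identity

$$\hat\psi_i-\psi_i=V_i\{e_c(U_i)-e(U_i)\}+\frac{V_iN_i}{\bar T_i}-\frac{V_iN_i(\hat T_i-\bar T_i)}{\bar T_i\hat T_i}.\tag{4}$$

We average the three terms over $i$.

*First term.* The bounded variable $e_c(U)-e(U)$ tends to zero in probability, so $V\{e_c(U)-e(U)\}\to0$ in mean square. Thus $b_n\to0$, and the average equals $b_n+o_p(n^{-1/2})$.

*Third term.* By Hölder's inequality and Lemma 1, its expected absolute value on $\mathcal E_n$ is at most

$$C\|V\|_2\,\|N_i\|_4\,\|\hat T_i-\bar T_i\|_4\le C(nc^p)^{-1}=o(n^{-1/2}).$$

*Second term.* Its average is $n^{-2}\sum_{i,j}w_{ij}$, where

$$w_{ij}=V_iK_c(U_i-U_j)\{D_j-e_c(U_i)T_j\}/\bar T_i.$$

Since $E|w_{ii}|\le Cc^{-p}$, the diagonal contributes $O_p\{(nc^p)^{-1}\}=o_p(n^{-1/2})$.

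For $i\ne j$, we have $E|w_{ij}|^2\le Cc^{-p}$. By the definition of $e_c$, the conditional mean of $w_{ij}$ given patient $i$ is zero. Its conditional mean given patient $j$ is

$$w_j=D_j(K_c*v_c)(U_j)-T_j\{K_c*(v_ce_c)\}(U_j),\qquad v_c=\frac{g_V\,\mathbb I(f>0)}{K_c*g_T}.$$

In particular $Ew_j=0$, so $w_{ij}-w_j$ is centered given either patient. Such differences are uncorrelated unless their unordered index pairs coincide. Therefore

$$n^{-2}\sum_{i\ne j}(w_{ij}-w_j)=O_p(n^{-1}c^{-p/2})=o_p(n^{-1/2}).$$

It remains to find the limit of $w_j$. We have $\int|g_V|^2\le CE|V|^2<\infty$ and $|v_c|\le|g_V|/\kappa$. Dominated convergence, along almost everywhere convergent subsequences, gives $v_c\to\mu$ and $v_ce_c\to\mu e$ in $\mathcal L^2(du)$. The same limits hold after convolution with $K_c$. As $g_{L^2}$ is bounded,

$$w_j\longrightarrow\mu(U_j)\{D_j-e(U_j)T_j\}=\xi_j-\psi_j\quad\text{in mean square}.$$

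In particular $E|\xi|^2<\infty$. Both sides are centered and depend only on patient $j$, so their averages differ by $o_p(n^{-1/2})$. The second term of (4) thus averages to $\hat E(\xi-\psi)+o_p(n^{-1/2})$. Adding the three terms proves the lemma. ∎

### C.3 Proof of Lemma 3

We use the following observation. Let $\zeta_{n,i}$ be defined symmetrically in the patients, with $|\zeta_{n,i}|\le CF_i$ on $\mathcal E_n$ and $\zeta_{n,i}\xrightarrow{p}0$ for fixed $i$. Then

$$\hat E|\zeta_n|\xrightarrow{p}0,\tag{5}$$

because $E\{\mathbb I(\mathcal E_n)\hat E|\zeta_n|\}=E\{\mathbb I(\mathcal E_n)|\zeta_{n,i}|\}\to0$ by dominated convergence.

(a) On $\mathcal E_n$, both $\hat\psi_i$ and $\hat\psi_i^{(\gamma)}\hat\psi_i^{(\gamma)\top}$ are bounded by $CF_i$ and are $CF_i$-Lipschitz. The same holds with $\psi_i$ in place of $\hat\psi_i$. For fixed $\eta$ and $i$, Lemma 1 gives $\hat\psi_i(\eta)-\psi_i(\eta)\xrightarrow{p}0$. By (5) and the law of large numbers, $M_n$ and $\Omega_n$ converge pointwise. Their Lipschitz constants are at most $C\hat EF=O_p(1)$, so compactness makes the convergence uniform.

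(b) Choose $\varepsilon_n\to0$ with $P(|\tilde\eta-\eta^*|\le\varepsilon_n)\to1$. For a function $\phi$, write $\Delta\phi=\phi(\eta)-\phi(\eta^*)$, and for a matrix $B$ put

$$\rho_n(\phi,B)=\sup_{0<|\eta-\eta^*|\le\varepsilon_n}\frac{|\Delta\phi-B(\eta-\eta^*)|}{|\eta-\eta^*|}.$$

By almost sure differentiability, $\rho_n(G,\dot G)$, $\rho_n(V,\dot V)$ and $\rho_n(T,\dot T)$ tend to zero almost surely. The last is at most $2L$, so its mean also tends to zero. For fixed $i$,

$$\rho_n\{\hat T_i,g_{\dot T}(U_i)\}\le\frac1n\sum_j|K_c(U_i-U_j)|\,\rho_n(T_j,\dot T_j)+\Big|\frac1n\sum_jK_c(U_i-U_j)\dot T_j-g_{\dot T}(U_i)\Big|.$$

Integrating out $U_i$ in the terms with $j\ne i$ shows that the first sum has mean at most $CE\rho_n(T,\dot T)+C(nc^p)^{-1}\to0$. The second term tends to zero in probability by Lemma 1(a), since $|\dot T|\le L$.

Now use the exact quotient rule

$$\Delta\hat\psi_i=\Delta G_i+\hat e_i(\eta)\Delta V_i-\frac{V_i(\eta^*)\hat e_i(\eta^*)}{\hat T_i(\eta)}\,\Delta\hat T_i.$$

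By Lemma 1, $\hat e_i(\eta)$ and $\hat T_i(\eta)$ converge in probability to $e(U_i)$ and $g_T(U_i)$, uniformly for $|\eta-\eta^*|\le\varepsilon_n$. Hence $\rho_n(\hat\psi_i,\dot\psi_i)\xrightarrow{p}0$, where

$$\dot\psi=\dot G+e(U)\dot V-Ve(U)\,g_{\dot T}(U)/g_T(U).$$

Conditioning on $U$ gives $E\dot\psi=J$. On $\mathcal E_n$ we have $\rho_n(\hat\psi_i,\dot\psi_i)\le CF_i$. By (5) and the law of large numbers,

$$\rho_n(M_n,J)\le\hat E\rho_n(\hat\psi,\dot\psi)+|\hat E\dot\psi-J|\xrightarrow{p}0.\qquad∎$$

### C.4 Proof of Lemma 4

Work on the event that $W_n$ is positive definite, and write $|y|_n^2=y^\top W_ny$. Since $|\Phi_n(\hat x)|_n\le|\Phi_n(x^*)|_n=o_p(1)$, uniform convergence gives $\Phi(\hat x)\xrightarrow{p}0$. Compactness and uniqueness of the zero then give $\hat x\xrightarrow{p}x^*$.

Let $\tilde x$ be the unconstrained minimizer of $\lambda(x)=|z_n+B(x-x^*)|_n$. Then

$$B^\top W_n\{z_n+B(\tilde x-x^*)\}=0,\qquad \tilde x-x^*=O_p(r_n).$$

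With probability tending to one, $\tilde x$ lies in the parameter set. Comparing the criterion at $\hat x$ and $\tilde x$ gives

$$\lambda(\hat x)\le\lambda(\tilde x)+o_p(|\hat x-x^*|+r_n).$$

Because $\lambda(\tilde x)=O_p(r_n)$ and $B$ is injective, this implies $\hat x-x^*=O_p(r_n)$. By Pythagoras' theorem,

$$|B(\hat x-\tilde x)|_n^2=\lambda(\hat x)^2-\lambda(\tilde x)^2=o_p(r_n^2).$$

Thus $\hat x=\tilde x+o_p(r_n)$. Substituting into the normal equation for $\tilde x$ and using $W_n\xrightarrow{p}W$ completes the proof. ∎
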